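# Smooth energy shaping for completely nonholonomic port-Hamiltonian systems with unknown inertia and damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that regulation of a nonholonomic system by energy shaping does not require a discontinuous potential, provided that a null set of initial states is discarded. The systems considered have a connected configuration manifold, smooth bracket-generating constraints of constant rank, a known open-loop potential and actuation in every admissible direction. A $C^\infty$ potential is constructed from the constraints and the target alone. For every smooth inertia and every smooth positive definite damping, it makes the target Lyapunov stable, and the state converges to the target from almost every initial condition with energy below the supremum of the potential. Convergence is almost global if the configuration manifold is compact or, more generally, if the inertia is complete and the damping is uniform. No rate is obtained, and it is shown that a smooth potential can give exponential convergence only on a null set. The result is applied to a car-like vehicle.

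## 1 Introduction

A fully actuated mechanical system can be regulated by adding a potential and some damping, without knowledge of its inertia [1]. When the topology of the configuration space prevents global convergence, a navigation function still gives convergence from almost every initial state [2,3]. Its additional equilibria are saddles or maxima, and these are unstable whatever the inertia and damping.

With nonholonomic constraints, Brockett's condition [4] rules out asymptotic stability under smooth static feedback. Smooth energy-shaping designs have therefore aimed at stabilising a manifold of equilibria [5,6,7]. To reach a point, potentials have been combined with switching [8] or with oscillating inputs [9].

A second approach gives up the smoothness of the potential [10]. The closest work to the present one is that of Ferguson, Donaire, Renton and Middleton [11], which builds on [10,12]. For two-input port-Hamiltonian (pH) systems with chained structure, they use a discontinuous potential and singular damping to drive the configuration to the origin, independently of the inertia and physical damping. Their controller is undefined on a hypersurface through the target, and the limiting behaviour of the momentum and the input is left open.

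Brockett's condition does not exclude convergence from almost every state. For kinematic models, Rifford [13] obtained smooth feedbacks that stabilise almost globally; see also [14]. Yi, Ortega and Zhang [15] gave a smooth pH design that is almost global for the nonholonomic integrator. These feedbacks prescribe velocities, and they do not supply a potential for a mechanical system with unknown inertia.

In this paper, such a potential is shown to exist for every bracket-generating constraint of constant rank on a connected manifold. One smooth function serves all smooth inertias and positive definite dampings. It gives Lyapunov stability, together with convergence of the configuration, momentum and input from almost every state below its top energy level. Under a completeness and uniform damping assumption, the restriction on the energy is removed. As in [11], all admissible directions are actuated and the open-loop potential is known.

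The difficulty is that constraints produce circulatory forces, so an equilibrium may attract even though the potential decreases in some admissible direction. Section 3 identifies two kinds of equilibria for which this cannot happen. Section 4 shows that a weak form of chained structure is always present. Section 5 uses it to build a potential whose unwanted equilibria below the top level are all of these two kinds. The main observation is that a shallow valley of the potential is also a ridge with respect to another admissible direction, and can be raised to a level terrace. Section 6 proves the stability result and Section 7 treats an example.

**Notation:** Smooth means $C^\infty$. Manifolds are second countable, and a set is null if it has Lebesgue measure zero in every chart. The derivative of a function $f$ along a vector field $X$ is $Xf$, and $\phi_X^t$ is the flow of $X$. A function is flat at a point if all its derivatives of positive order vanish there. Recall that every closed set is the zero set of a smooth non-negative function that is flat on it.

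## 2 Problem formulation

Let $\mathcal Q$ be a connected $n$-dimensional manifold without boundary. The velocity is constrained to a smooth distribution $\Delta$ of rank $m<n$, and $k=n-m$ is the number of constraints. Curves and vector fields tangent to $\Delta$ are called *horizontal*.

**Assumption 1.** The horizontal vector fields and their iterated Lie brackets span every tangent space of $\mathcal Q$.

Let the columns $X_1,\dots,X_m$ of $Q(q)$ be a local frame of $\Delta$. After elimination of the Lagrange multipliers [16,11], the dynamics are

$$
\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}
=\begin{bmatrix}0&Q\\-Q^\top&C-D\end{bmatrix}
\begin{bmatrix}\nabla_q\mathcal H\\ \nabla_p\mathcal H\end{bmatrix}
+\begin{bmatrix}0\\G\end{bmatrix}u,
\qquad \mathcal H=\tfrac12p^\top M^{-1}p+\mathcal V. \tag{1}
$$

Here $M(q)=M^\top>0$ is the inertia, $D(q,p)=D^\top\ge0$ is the physical damping, and $C$ is skew-symmetric and linear in $p$. The input matrix $G(q)$ is invertible, and all data are smooth.

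The vector $v=M^{-1}p$ is determined by $\dot q=Qv$. Hence the control law

$$
u=-G^{-1}\big[Q^\top\nabla_q(V-\mathcal V)+\hat Dv\big],\qquad \hat D(q)=\hat D^\top>0, \tag{2}
$$

uses neither $M$ nor $D$. With $D_d=D+\hat D$, the closed loop has the form

$$
\dot q=Qv,\qquad M\dot v=-Q^\top\nabla_qV-D_dv+O(|v|^2), \tag{3}
$$

where the last term is quadratic in $v$. Its energy satisfies

$$
\mathcal H_d=\mathcal T+V,\qquad \mathcal T=\tfrac12v^\top Mv,\qquad \dot{\mathcal H}_d=-v^\top D_dv. \tag{4}
$$

The matrices $M$ and $D_d$ represent quadratic forms on $\Delta$, and (3) is a vector field on the $(n+m)$-dimensional total space of $\Delta$.

**Problem statement:** Given $\Delta$ and $q^\star\in\mathcal Q$, find one smooth potential $V$ such that, for all $M$ and $D_d$, the state $(q^\star,0)$ is Lyapunov stable and attracts almost every solution of (3).

The next assumption is needed only for initial states of high energy.

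**Assumption 2.** Every horizontal curve $[0,1)\to\mathcal Q$ of finite length with respect to $M$ has a limit in $\mathcal Q$. On each set $\{\mathcal T\le \mathrm{const}\}$, one has $D_d\ge\delta M$ for some $\delta>0$.

Assumption 2 always holds when $\mathcal Q$ is compact. It holds on $\mathbb R^n$ when the mass matrix is uniformly bounded above and below and the injected damping is uniformly positive.

## 3 Equilibria of the shaped system

In this section, two kinds of equilibria are identified that no inertia or damping can stabilise.

Call $q$ a *rest point* of $V$ if $Q^\top\nabla_qV=0$. The equilibria of (3) are the states $(q,0)$ with $q$ a rest point. At such a point, define the $m\times m$ matrix $A$ by $A_{ij}=X_jX_iV$. A change of frame acts on $A$ by congruence. By a Schur complement, the characteristic polynomial of the linearisation of (3) is a positive multiple of

$$
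\lambda^k\det(\lambda^2M+\lambda D_d+A). \tag{5}
$$

Since $A_{ji}-A_{ij}=dV([X_i,X_j])$, the matrix $A$ is symmetric if $dV=0$, but not in general. Its skew part is the circulatory force known from the stability theory of nonholonomic systems [17].

**Remark 1.** Let $X_1=\partial_s+w\partial_z$, $X_2=\partial_w$ and $V=s^2-2sw-\frac12w^2+4z$. The rest points form the $z$-axis, and at each of them $V$ has a strict maximum along $X_2$. For $M=I$ and $D_d=2I$, the determinant in (5) is $\lambda^4+4\lambda^3+5\lambda^2+2\lambda+2$, which is Hurwitz. The axis therefore attracts an open set of states.

**Definition 1.** A rest point is a *saddle* if $\det A<0$. It is a *terrace point* if $dV=0$ and $A$ has exactly one negative eigenvalue, counted with multiplicity.

Both properties are preserved when $V$ is composed with a function of positive derivative.

**Lemma 1.** At a saddle, (5) has a positive root. For every compact set of terrace points there is an $\alpha>0$ such that, at each point of the set, (5) has a real root greater than $\alpha$ and no root with real part $\alpha$.

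*Proof.* At a saddle, the determinant in (5) is negative at $\lambda=0$ and positive for large $\lambda$.

At a terrace point, $A$ is symmetric. Evaluating the Hermitian forms of $M$, $D_d$ and $A$ on a null vector gives $a_2\lambda^2+a_1\lambda+a_0=0$, with $a_2,a_1>0$ and $a_0$ real. Non-real roots thus have negative real part. For $\lambda>0$, the symmetric matrix $\lambda^2M+\lambda D_d+A$ increases strictly with $\lambda$, and only its least eigenvalue can vanish. There is therefore exactly one positive root. By compactness, the least eigenvalue is negative throughout the set at some small $\lambda=\alpha$. ∎

**Definition 2.** A smooth function $V:\mathcal Q\to[0,1]$ is a *terraced potential* for $q^\star$ if:

- **(P1)** $V^{-1}(0)=\{q^\star\}$, and $\{V\le c\}$ is compact for every $c<1$;
- **(P2)** $Z=V^{-1}(1)$ is null, and $V$ is flat on $Z$;
- **(P3)** the rest points with $0<V<1$ lie in one chart on which $\Delta$ has a frame, and each is a saddle or a terrace point.

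## 4 A weak chained structure for general constraints

In this section, coordinates are introduced that take the place of the chained structure assumed in [11]. Note that Assumption 1 implies $m\ge2$.

**Lemma 2.** Under Assumption 1, there are coordinates $(s,w,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}\times\mathbb R^k$ centred at $q^\star$ such that:

1. the field $\sum_jy_j\partial_{y_j}$ is horizontal;
2. on $\{y=0\}$, the distribution is spanned by the $\partial_{y_j}$ and
$$
\partial_w,\qquad X=\partial_s+wB(s,w,z)^\top\nabla_z, \tag{6}
$$
where $B$ is smooth;
3. for every small $\varepsilon>0$, the vectors $B(s,0,0)$ with $0<s<\varepsilon$ span $\mathbb R^k$.

*Proof.* See the Appendix. ∎

Property 3 says that the linearisation along the $s$-axis is controllable. That generic trajectories have this property is due to Sontag [18] and Coron [19]. The Appendix gives a direct proof of the version needed here.

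## 5 Construction of the potential

In this section, a terraced potential is constructed. A modification along a ridge is described first. It is then applied infinitely often near the target, and the result is extended to $\mathcal Q$.

### 5.1 Raising a ridge

Let $m=2$. A hypersurface $R$ is a *ridge* of a smooth function $W$ if there is a horizontal field $\xi$ with $\xi W=0$ and $\xi\xi W<0$ on $R$. Then $\xi$ is transverse to $R$, so $\Delta\cap TR$ is a line field. Let $T$ span it. The rest points on $R$ are the zeros of $TW$. Since $T\xi W=0$, in the frame $(T,\xi)$ one has

$$
\det A=(TTW)(\xi\xi W). \tag{7}
$$

A rest point on a ridge is thus a saddle exactly when $TTW>0$.

**Lemma 3.** Let $R$ be a ridge of $W$ with coordinates $(t,\zeta)\in[-2,2]\times\{\zeta\in\mathbb R^k:|\zeta|\le5\}$ in which the $t$-lines are horizontal. Put $W_R=W|_R$ and $\Pi=\{|t|\le1,\ |\zeta|\le3\}$. Suppose that, for some $c>0$:

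- **(R1)** $W_R<c$ on $\Pi$;
- **(R2)** every rest point in $R\setminus\Pi$ is a saddle;
- **(R3)** $\max\{W_R(-2,\zeta),W_R(2,\zeta)\}>c$ whenever $|\zeta|\ge2$.

Let $\mathcal N$ be an open set containing the relative interior of $R$. Then there is a smooth $\tilde W$, equal to $W$ outside a compact subset of $\mathcal N$, with
$$W\le\tilde W\le\max\{W,c\}+c.$$
Every rest point of $\tilde W$ on $R$ is a saddle or a terrace point, and $\tilde W=W$ near each of its other rest points.

*Proof.* Call a function $F(t,\zeta)$ *good* at a point if $\partial_tF\ne0$ or $\partial_t^2F>0$ there. By (R2) and (7), $W_R$ is good off $\Pi$.

*Step 1: a profile with a terrace.* Choose smooth functions as follows:

- $\vartheta(t)\ge0$ vanishes exactly for $|t|\le1$;
- $\nu(\zeta)\ge0$ vanishes exactly for $|\zeta|\le3$;
- $\tau(\zeta)$ equals $0$ for $|\zeta|\le2$ and $1$ for $|\zeta|\ge3$;
- $a(\zeta)=\pm3$ on the set where $|\zeta|\ge2$ and $W_R(\pm2,\zeta)\le c$.

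The last choice is possible because, by (R3), the two closed sets are disjoint. Define

$$
P(t,\zeta)=\int_0^t\big(\vartheta(r)+\nu\big)\big(r-\tau a-3(1-\tau)\operatorname{sgn}r\big)\,dr.
$$

This function is smooth, since $\nu(1-\tau)=0$ and $\vartheta$ vanishes near zero. It vanishes on $\Pi$, and is hence flat there. Off $\Pi$, the first factor of $\partial_tP$ is positive and the second has $t$-derivative one, so $P$ is good.

If $W_R(2,\zeta)\le c$, then $\tau=0$ or $a=3$. The second factor of the integrand is then $r-3$ on $(0,2]$, so $P(2,\zeta)<0$. The same argument applies at $t=-2$. By compactness, there is an $\varepsilon_0\in(0,c/2)$ such that each point with $t=\pm2$ has $P\le-\varepsilon_0$ or $W_R\ge c+\varepsilon_0$. Put

$$
F=c+\varepsilon_0\big(1-e^{-LP}\big)-L'\nu(\zeta).
$$

For large $L$, one has $F<W_R$ at $t=\pm2$. For large $L'$, this also holds at $|\zeta|=5$. Moreover, $F$ is good off $\Pi$, while on $\Pi$ it is flat and $F=c>W_R$.

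*Step 2: extension off the ridge.* Take a slightly smaller product $R_1\subset\operatorname{int}R$ such that $F<W_R$ outside $\operatorname{int}R_1$. The flow of $\xi$ gives coordinates $(t,\zeta,\varrho)$ on a thin slab $R_1\times[-\varrho_0,\varrho_0]\subset\mathcal N$, on which $\xi=\partial_\varrho$ and $\partial_\varrho^2W<0$. For large $K$, the function $\tilde F=F-K\varrho^2$ is less than $W$ on the whole boundary of the slab.

Let $\sigma$ be smooth, with $\sigma(x)=\max\{x,0\}$ for $|x|\ge1$ and $\sigma''>0$ on $(-1,1)$. On the slab, define the regularised maximum

$$
\tilde W=W+\varepsilon\,\sigma\!\left(\frac{\tilde F-W}{\varepsilon}\right),\qquad \mu=\sigma'\!\left(\frac{\tilde F-W}{\varepsilon}\right)\in[0,1].
$$

For small $\varepsilon<c/2$, this function equals $W$ near the boundary of the slab, and it is extended by $W$. It satisfies the stated bounds. The derivative

$$
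\partial_\varrho\tilde W=(1-\mu)\partial_\varrho W-2K\mu\varrho
$$

is $\varrho$ times a negative smooth function. Thus $R$ is a ridge of $\tilde W$, and it contains all rest points in the slab.

*Step 3: the rest points on the ridge.* For small $\varepsilon$, one has $\tilde W=\tilde F$ near $\Pi$. On $\Pi$, therefore, $d\tilde W=0$ and $A=\operatorname{diag}(0,-2K)$. These are terrace points.

It remains to show that $\tilde W|_R$ is good off $\Pi$. This is clear where $|F-W_R|>\varepsilon$. Suppose that it fails for a sequence $\varepsilon\to0$. After passing to a subsequence, the offending points converge to a point where $F=W_R$, which lies off $\Pi$, and $\mu\to\mu_*$. On $R$,

$$
\begin{aligned}
\partial_t\tilde W&=(1-\mu)\partial_tW_R+\mu\,\partial_tF,\\
\partial_t^2\tilde W&=(1-\mu)\partial_t^2W_R+\mu\,\partial_t^2F+\varepsilon^{-1}\sigma''\,(\partial_tF-\partial_tW_R)^2.
\end{aligned}
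$$

If $\mu_*=0$, then $\partial_tW_R=0$ at the limit, so $\partial_t^2W_R>0$ there. If $\mu_*=1$, the same holds for $F$. If $0<\mu_*<1$, then $\sigma''$ has a positive limit, and there are two possibilities. Either both first derivatives vanish, in which case both second derivatives are positive, or they differ, in which case the last term tends to $+\infty$.

In every case $\partial_t^2\tilde W>0$ eventually, which is a contradiction. ∎

### 5.2 The potential near the target

**Proposition 1.** Under Assumption 1, there is a smooth $V_0:\mathcal Q\to[0,\infty)$, vanishing only at $q^\star$, and a regular value $c>0$ with the following properties. The set $K_0=\{V_0\le c\}$ is a compact subset of the chart of Lemma 2, and every rest point in $K_0\setminus\{q^\star\}$ is a saddle or a terrace point.

*Proof.* Steps 1–3 take place in a box $|s|,|w|,|z|\le r_0$ of $\{y=0\}$, with the rank-two distribution (6).

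*Step 1: a valley with confined minima.* By Lemma 2 and continuity, there are radii $r_0>r_1>r_2>\dots\to0$ such that, for $l\ge1$ and $|z|\le r_l$, the vectors $B(s,0,z)$ with $0<s<2^{-l}r_0$ span $\mathbb R^k$. Each $z$ in the shell $r_{l+1}\le|z|\le r_l$ thus has $z^\top B(s,0,z)\ne0$ for some such $s$. Cover each shell by finitely many small balls, and perturb the corresponding values of $s$ to be distinct. This gives sequences of sets

$$
\begin{aligned}
I_i&=\{|s-s_i|\le\ell_i\},& I_i^+&=\{|s-s_i|\le2\ell_i\},\\
O_i&=\{|z-z_i|<\rho_i\},& O_i^+&=\{|z-z_i|\le6\rho_i\},
\end{aligned}
$$

with the following properties:

- the $O_i$ cover $\{0<|z|\le r_1\}$, and $O_i^+\subset\{0<|z|<r_0\}$;
- the $I_i^+$ are disjoint subsets of $(0,r_0)$;
- the sets $I_i^+\times O_i^+$ shrink to the origin as $i\to\infty$;
- $z^\top B\ne0$ on $I_i^+\times[-\ell_i,\ell_i]\times O_i^+$.

Let $\chi_i(z)\ge0$ be smooth and positive exactly on $O_i$. For $z\ne0$, define

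$$
g(s,z)=\sum_i\chi_i(z)\log\big(\ell_i^2+4(s-s_i)^2\big),\qquad f=\partial_sg.
$$

The sum is locally finite, and the $i$th logarithm has negative second derivative for $|s-s_i|>\ell_i/2$. Hence, for $0<|z|\le r_1$,

$$
\partial_sf<0\quad\text{outside }\bigcup_i(\operatorname{int}I_i)\times O_i. \tag{8}
$$

The set $\mathcal C=\{0\}\cup\bigcup_i[0,s_i+2\ell_i]\times O_i^+$ is closed. Let $\varphi(s,z)\ge0$ be smooth, vanish exactly on $\mathcal C$ and be flat there. Put

$$
W=h(s,z)+w^2,\qquad h=\psi(|z|^2)+\int_0^sr\,\varphi(r,z)\,dr+\eta(z)g(s,z). \tag{9}
$$

The functions $\psi$ and $\eta$ are chosen in Step 2. The first is smooth, with $\psi(0)=0$ and $\psi'>0$ on $(0,\infty)$. The second is $\eta=\sum_j\eta_j\chi_j$, with constants $\eta_j>0$ so small that $\sum_j\eta_j\chi_jg$ converges in $C^\infty$ and $|\eta g|\le\psi/2$. Thus $W$ is smooth, and it is positive except at the origin.

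With $\omega=B^\top\nabla_zh$, one has

$$
XW=\partial_sh+\omega w,\qquad \partial_wW=2w. \tag{10}
$$

The rest points are given by $w=\partial_sh=0$, and there $\det A=2\partial_s^2h$.

Let $|z|\le r_1$. Off $\mathcal C$, the term $s\varphi$ is non-zero, and $f$ has the sign of $s$ when $z\neq0$. Hence $\partial_sh\ne0$. On $\mathcal C\setminus\{0\}$, one has $\partial_sh=\eta f$ and $\partial_s^2h=\eta\,\partial_sf$. By (8), every rest point with $|z|\le r_1$, other than the origin, is a saddle or lies in some $I_i\times\{0\}\times O_i$.

*Step 2: the minima lie on ridges.* All but finitely many indices satisfy $O_i^+\subset\{|z|<r_1\}$, and only these are considered. The objects $\theta,\hat f,b,\delta,\mathcal B,\omega_0,\Gamma,\kappa$ below depend on $i$. Replacing $w$ by $-w$ for the given index if necessary, assume that $z^\top B>0$. Let $s^\pm=s_i\pm2\ell_i$.

For $z\in O_i^+\setminus O_i$, the function $f(\cdot,z)$ decreases strictly on $I_i^+$ by (8). Hence $\max_{I_i}|f(\cdot,z)|<\max_\pm|f(s^\pm,z)|$. Take a smooth function $\theta(z)$ on $O_i^+$ slightly greater than $\max_{I_i}|f(\cdot,z)|$. For some $b>1$, the function $\hat f=f/\theta$ then satisfies

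$$
|\hat f|<1\ \text{ on } I_i\times O_i^+,\qquad \max_\pm|\hat f(s^\pm,z)|>b\ \text{ for } z\in O_i^+\setminus O_i. \tag{11}
$$

Let $\mathcal B=I_i^+\times[-\delta,\delta]\times O_i^+$. By (8), (11) and compactness, $\delta\in(0,\ell_i]$ can be chosen so small that:

- **(a)** $X\hat f<0$ at all points of $\mathcal B$ with $s\notin I_i$;
- **(b)** $4\ell_i\delta\max|B|<\rho_i$;
- **(c)** every curve $z(s)$ on $I_i^+$ with $|dz/ds|\le\delta\max|B|$ and $2\rho_i\le|z(s_i)-z_i|\le5\rho_i$ has $\max_\pm|\hat f(s^\pm,z(s^\pm))|>b$.

None of these choices involves $\psi$ or $\eta$. Now choose $\psi$ such that $\psi(|z|^2)<\delta^2/32$ on $O_i^+$ for every $i$. This is possible because only finitely many of the balls meet any set $\{|z|\ge r\}$ with $r>0$.

For each $i$, choose $\omega_0>0$ with $2\psi'(|z|^2)\,z^\top B\ge3\omega_0$ on $\mathcal B$. Then choose a smooth odd function $\Gamma:\mathbb R\to(-\delta,\delta)$ with $\Gamma'>0$ and $\Gamma(b)>\delta/2$. Since $b>1$, it can also be required that

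$$
|\Gamma|<\delta/4,\qquad \Gamma'\max_{\mathcal B}|X\hat f|<\omega_0/2\qquad\text{on }[-1,1]. \tag{12}
$$

The function $\kappa=\eta\theta\hat f/\Gamma(\hat f)$ extends smoothly across $\hat f=0$ and is positive on $\mathcal B$. The integral in (9) vanishes on $\mathcal B$. The constants $\eta_j$ can therefore be chosen, last of all, so small that

$$
\omega\ge2\omega_0,\qquad \kappa\le\omega_0 \tag{13}
$$

on every box. Indeed, the support of each $\chi_j$ meets only finitely many $O_i^+$.

On $\mathcal B$, consider the horizontal field $\xi=X-\frac12(\omega-\kappa)\partial_w$. By (10),

$$
\xi W=\eta f+\kappa w=\kappa\big(w+\Gamma(\hat f)\big).
$$

This vanishes exactly on the graph $w=-\Gamma(\hat f)$, where

$$
\xi\xi W=\kappa\Big(\Gamma'(\hat f)\,X\hat f-\tfrac12(\omega-\kappa)\Big)<0.
$$

The inequality follows from (a) and (13) when $s\notin I_i$, and from (11)–(13) when $s\in I_i$. The graph is therefore a ridge, and it contains all rest points in $\mathcal B$.

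*Step 3: raising the ridges.* The horizontal curves in this graph satisfy $dz/ds=wB$ with $|w|<\delta$. By (b), $z$ varies by less than $\rho_i$ along each of them. Label each curve by $\zeta=(z(s_i)-z_i)/\rho_i$, put $t=(s-s_i)/\ell_i$, and let $R$ be the union of the curves with $|\zeta|\le5$. The hypotheses of Lemma 3 hold with $c=\delta^2/8$:

- For $|t|\le1$, (11) and (12) give $W<3\delta^2/64+\delta^2/16<c$. This is (R1).
- A rest point in $\mathcal B$ that is not a saddle lies over $I_i\times O_i$. It thus belongs to $R$, with $|t|\le1$ and $|\zeta|<2$. This gives (R2).
- For $|\zeta|\ge2$, (c) gives $W\ge w^2>\delta^2/4$ at one end of the curve. This is (R3).

Apply Lemma 3 in the interior of each box. The boxes are disjoint and accumulate only at the origin, and their constants $c$ tend to zero. The resulting function $\tilde W$ is therefore continuous, and it is smooth and positive away from the origin. The finitely many untreated sets $I_i\times\{0\}\times O_i$ stay away from the origin. In a punctured neighbourhood of the origin, all rest points of $\tilde W$ are thus saddles or terrace points.

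*Step 4: smoothness at the target and the remaining directions.* Let $\beta_j$ be smooth, zero on $(-\infty,1/j]$ and of positive derivative elsewhere. Each $\beta_j\circ\tilde W$ vanishes near the origin and is hence smooth. For sufficiently small $\varepsilon_j>0$, both $\beta=\sum_j\varepsilon_j\beta_j$ and $W_1=\beta\circ\tilde W$ are smooth. Since $\beta'>0$ on $(0,\infty)$, the rest points away from the origin and their types are unchanged.

Put $V_0=W_1(s,w,z)+|y|^2$. By property 1 of Lemma 2, its rest points have $y=0$, so they are those of $W_1$. Extend the frame in property 2 to a frame of $\Delta$. The derivatives of $V_0$ along the extensions of the $\partial_{y_j}$ vanish on $\{y=0\}$, so $A$ is block triangular. Its diagonal blocks are the $2\times2$ matrix associated with $W_1$ and $2I+O(|dW_1|)$.

Near the origin, the second block has positive determinant, so saddles remain saddles. At a terrace point of $W_1$, the matrix $A$ is symmetric and the second block is $2I$, so terrace points remain terrace points.

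Finally, interpolate between $V_0$ and the constant $1$ outside a small neighbourhood of $q^\star$, and take a sufficiently small regular value $c$. ∎

### 5.3 Extension to the configuration manifold

The set $K_0$ is now stretched along horizontal flows until it has full measure. The stretching creates no rest points.

**Proposition 2.** Under Assumption 1, every $q^\star\in\mathcal Q$ has a terraced potential.

*Proof.* By the Chow–Rashevskii theorem [20], finite compositions of flows of compactly supported horizontal fields act transitively on $\mathcal Q$. Hence there is a countable family of such fields, closed under change of sign, such that the images of $\operatorname{int}K_0$ under compositions of their time-one maps cover $\mathcal Q$. Arrange the family in a sequence in which each member occurs infinitely often. Let $\operatorname{vol}$ be a finite measure with a smooth positive density.

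Suppose that $V_j$ has been constructed, with $c$ a regular value and $K_j=\{V_j\le c\}$ compact. Choose $c_j\in(0,c)$, greater than $c-2^{-j}$ and than all earlier choices, such that

$$
\operatorname{vol}\big(K_j\setminus\{V_j<c_j\}\big)<2^{-j}. \tag{14}
$$

Let $X$ be the $j$th field. Let $a\ge0$ be smooth, vanish exactly on $\{q\in K_j:XV_j\ge0\}$ and be flat there. Put $Y=aX$. Then $YV_j\le0$ on $K_j$, so $K_j$ is forward invariant under $Y$.

Suppose that the forward $X$-orbit of a point $q\notin K_j$ meets $K_j$. If the first contact is transverse to $\partial K_j$, then $a>0$ along the whole arc, and the $Y$-orbit of $q$ also enters $K_j$. Otherwise, $q$ is a critical value of the map $(t,q')\mapsto\phi_X^t(q')$ on $\mathbb R\times\partial K_j$. Such points are null by Sard's theorem. Hence, for large $T$, the set $K_{j+1}=\phi_Y^{-T}(K_j)\supset K_j$ satisfies

$$
\operatorname{vol}\big(\phi_X^{-1}(K_j)\setminus K_{j+1}\big)<2^{-j}. \tag{15}
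$$

Let $\tau$ be smooth and non-decreasing, equal to $0$ on $(-\infty,c_j]$ and to $T$ on $[c,\infty)$. Define

$$
\Psi(q)=\phi_Y^{-\tau(V_j(q))}(q).
$$

This map reparametrises each $Y$-orbit with derivative $1-\tau'(V_j)YV_j\ge1$, so it is bijective. Its differential is $d\phi_Y^{-\tau}\circ(I-\tau'Y\otimes dV_j)$, which is invertible by the same inequality. Thus $\Psi$ is a diffeomorphism.

Put $V_{j+1}=V_j\circ\Psi^{-1}$. Since $\Psi=\phi_Y^{-T}$ outside $K_j$, one has $\{V_{j+1}\le c\}=K_{j+1}$. The sublevel sets of $V_j$ and $V_{j+1}$ at $c_j$ coincide, and the two functions agree on them.

Let $q\in K_j$. If $a(q)>0$, then $YV_j(q)<0$. As $d\Psi$ maps $Y$ to a positive multiple of $Y$, also $YV_{j+1}(\Psi(q))<0$. If $a(q)=0$, then $\Psi$ agrees with the identity to infinite order at $q$. The rest points of $V_{j+1}$ in $K_{j+1}$ are therefore those of $V_j$ in $K_j$, with the same Taylor series.

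By (15), each of the time-one maps sends $\bigcup_jK_j$ into itself up to a null set. So does every composition of them, and the union consequently has full measure. By (14), the open set $U=\bigcup_j\{V_j<c_j\}$ has full measure too. On $U$, the sequence $V_j$ is locally eventually constant. Its limit $V_\infty:U\to[0,c)$ is smooth, has compact sublevel sets below $c$, and has only rest points inherited from $K_0$.

Let $\beta_j$ be smooth, zero on $[c_j,\infty)$ and of negative derivative elsewhere. Each $\beta_j\circ V_\infty$ has compact support in $U$, and is extended by zero. For sufficiently rapidly decreasing $\varepsilon_j>0$, the series $\sum_j\varepsilon_j\beta_j$ and

$$
V=1-\sum_j\varepsilon_j\,\beta_j\circ V_\infty \tag{16}
$$

converge in $C^\infty$. Scale the coefficients so that $V(q^\star)=0$. Outside $U$, the function $V$ equals $1$ and is flat. On $U$, it is a function of $V_\infty$ with positive derivative. Properties (P1)–(P3) follow. ∎

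## 6 Stabilisation by smooth energy shaping and damping injection

In this section, the potential of Proposition 2 is used in the control law (2).

### 6.1 Main result

**Theorem 1.** Let $\mathcal Q$ be connected, let Assumption 1 hold and let $q^\star\in\mathcal Q$. There is a smooth potential $V:\mathcal Q\to[0,1]$, depending only on $\Delta$ and $q^\star$, with $V<1$ almost everywhere, such that the closed loop (3) has the following properties for every smooth $M>0$ and $D_d>0$.

1. The equilibrium $(q^\star,0)$ is Lyapunov stable.
2. Every solution with $\mathcal H_d(0)<1$ remains in a compact set, and almost every such solution converges to $(q^\star,0)$.
3. If Assumption 2 holds, then every solution exists for all $t\ge0$, and almost every solution converges to $(q^\star,0)$.

Along every solution that converges to $(q^\star,0)$, the momentum tends to zero and the input (2) tends to $G^{-1}Q^\top\nabla_q\mathcal V(q^\star)$.

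The exceptional null set may depend on $M$ and $D_d$.

**Remark 2.** For any gain $k_p>0$, the theorem also holds for $k_pV$, with the threshold $1$ replaced by $k_p$. To see this, divide the second equation of (3) by $k_p$. The coefficients in (16) can also be chosen so that $dV$ is bounded in any prescribed Riemannian metric. The force generated by the shaped potential can then be made uniformly as small as desired.

### 6.2 Stability analysis

The unwanted equilibria are not isolated, so linear instability alone does not prove the theorem. Three lemmas are needed. Throughout, $V$ is a terraced potential.

**Lemma 4.** If a solution of (3) remains in a compact set and has a limit point $(\bar q,0)$ with $\bar q$ a saddle, then it converges to that point.

*Proof.* By (4) and LaSalle's principle, the solution approaches the set of equilibria, and $\mathcal H_d$ converges.

Put $x=Q^\top\nabla_qV$. The matrix $A=(\partial x/\partial q)Q$ is invertible near $\bar q$, so $x$ can be completed to coordinates $(x,\zeta_0)$. Replace $\zeta_0$ by $\zeta=\zeta_0-(\partial\zeta_0/\partial q)QA^{-1}x$. Near $(\bar q,0)$,

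$$
\dot\zeta=O(|x||v|),\qquad \frac{d}{dt}\,x^\top Mv=-|x|^2+O(|x||v|+|v|^2).
$$

For small $\varepsilon>0$, the function $\mathcal W=\mathcal H_d+\varepsilon x^\top Mv$ therefore satisfies $|\dot\zeta|\le-K\dot{\mathcal W}$, for some constant $K>0$, on a compact neighbourhood $\mathcal N$ of $(\bar q,0)$.

At late times spent in $\mathcal N$, the variables $x$ and $v$ are arbitrarily small, and $\mathcal W$ is arbitrarily close to $\lim\mathcal H_d$. Hence $\zeta$ varies arbitrarily little during any late visit to $\mathcal N$. A solution that passes close to $(\bar q,0)$ at a late time thus cannot leave $\mathcal N$, and it converges. ∎

**Lemma 5.** Let $E$ be a compact set of equilibria of a smooth vector field on an open subset of $\mathbb R^N$. Suppose that, for some $\alpha>0$, the Jacobian at each point of $E$ has an eigenvalue with real part greater than $\alpha$ and none with real part $\alpha$. Then the initial states whose solutions tend to $E$ form a null set.

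*Proof.* See the Appendix. ∎

**Lemma 6.** Under Assumption 2, all solutions of (3) exist for $t\ge0$. The initial states for which $\mathcal H_d(t)\ge1$ for all $t\ge0$ form a null set.

*Proof.* See the Appendix. ∎

*Proof of Theorem 1.* Take $V$ from Proposition 2. By (P1) and (4), the sets $\{\mathcal H_d\le c\}$ with $0<c<1$ are compact, forward invariant neighbourhoods of $(q^\star,0)$. They shrink to that point as $c\to0$. This proves statement 1 and the first part of statement 2.

The flow maps are local diffeomorphisms. Hence the states whose solutions lie in a given null set at some integer time again form a null set. In particular, Lemma 5 may be applied within the chart of (P3).

Let $\mathcal H_d(0)<1$. The limit set of the solution is a compact set of equilibria on one level of $V$. If the level is zero, the solution converges to the target. Otherwise, (P3) leaves two cases.

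If the limit set contains a saddle, the solution converges to it by Lemma 4. By Lemma 1 and continuity of eigenvalues, each saddle has a compact neighbourhood in the set of equilibria to which Lemma 5 applies. Countably many of these neighbourhoods cover the saddles.

If the limit set contains no saddle, it is a compact set of terrace points. The terrace points form a locally closed set, being defined by $dV=0$ and $\lambda_1(A)<0\le\lambda_2(A)$, where $\lambda_1\le\lambda_2$ are the two least eigenvalues. This set therefore has a sequence of compact subsets such that every compact subset lies in one of them. By Lemma 1, Lemma 5 applies to each.

Both cases thus occur only on a null set, which proves statement 2. By Lemma 6, almost every solution under Assumption 2 has $\mathcal H_d<1$ at some integer time. This proves statement 3. The last assertion follows from continuity of (2). ∎

### 6.3 Limits of smooth energy shaping

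The next result collects three standard obstructions that limit any improvement of Theorem 1.

**Proposition 3.** Let $\Delta$ have rank $m<n$, and let $V$ be any smooth potential with a strict local minimum at $q^\star$.

1. Other equilibria of (3) accumulate at $(q^\star,0)$.
2. The states that converge exponentially to $(q^\star,0)$ form a null set.
3. If the horizontal fields and their iterated brackets span a distribution of constant rank less than $n$ near $q^\star$, then the states that converge to $(q^\star,0)$ form a null set.

*Proof.* If the equilibrium were isolated, LaSalle's principle would make it asymptotically stable. By Brockett's theorem [4], the vector field would then map each neighbourhood of it onto a neighbourhood of zero. However, for $q$ near $q^\star$, the velocity $Q(q)v$ is never a non-zero multiple of a fixed vector outside $\Delta_{q^\star}$.

By (5), the stable manifold of $(q^\star,0)$ has dimension at most $2m<n+m$. It contains all exponentially convergent solutions, which proves statement 2.

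In the last case, Frobenius' theorem gives a local first integral $F(q)$ with $dF\ne0$. Every solution converging to the target eventually lies in the null set $\{F=F(q^\star)\}$. ∎

## 7 Example: a car-like vehicle

In this section, Theorem 1 is applied to the vehicle considered in [11]. Let $(x_1,y_1)$ be the position of the rear wheel, $\theta$ the heading, $\phi$ the steering angle and $l$ the wheelbase. On $\mathbb R^2\times S^1\times S^1$, the admissible velocities are spanned by

$$
X_1=\cos\phi\,(\cos\theta\,\partial_{x_1}+\sin\theta\,\partial_{y_1})+l^{-1}\sin\phi\,\partial_\theta,\qquad X_2=\partial_\phi.
$$

The fields $X_1$ and $[X_2,X_1]$ span the forward direction and $\partial_\theta$. One further bracket gives the lateral direction, so Assumption 1 holds. At the origin, the coordinates of Lemma 2 can be taken to be

$$
s=x_1,\qquad w=l^{-1}\sec^3\theta\tan\phi,\qquad z=(\tan\theta,\ y_1-x_1\tan\theta),
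$$

for which $B=(1,-s)^\top$.

If the front wheel is driven and steered, then $G=I$ in this frame. For positive masses and moments of inertia, the mass matrix is uniformly bounded above and below. Assumption 2 therefore holds for any constant $\hat D>0$. One smooth controller parks the vehicle from almost every initial state, for all values of the masses, moments of inertia and damping coefficients.

If the rear wheel is driven, as in [11], then $G$ is invertible for $|\phi|<\pi/2$. Let $\mathcal Q$ be any connected open set of such configurations that contains the target, for instance a component of the complement of some closed obstacles. By statement 2 of Theorem 1, every solution with $\mathcal H_d(0)<1$ avoids the obstacles and the steering limits, and almost every such solution parks the vehicle.

## 8 Conclusion

Every bracket-generating constraint of constant rank on a connected manifold admits a smooth potential that plays the role of a navigation function for all inertias and positive definite dampings. The target is stable and attracts almost every state below the top energy level. Under Assumption 2, it attracts almost every state. The construction uses infinitely many terraces and gives neither a closed formula nor a rate of convergence. It remains open here whether the potential can be chosen real-analytic for analytic constraints, or proper on non-compact manifolds.

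## Appendix

*Proof of Lemma 2.* Choose coordinates $(s,x,z)\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^k$ centred at $q^\star$ in which $\Delta$ has a frame

$$
X_0=\partial_s+a_0^\top\nabla_z,\qquad X_j=\partial_{x_j}+a_j^\top\nabla_z,\quad 1\le j\le m-1.
$$

Call the $z$-directions vertical. Brackets of these fields are vertical, and their flows preserve the vertical directions.

Fix a small $r>0$. For $\upsilon\in C^\infty([-r,r],\mathbb R^{m-1})$ with $\max|\upsilon|<1$, let $\Phi_s$ be the flow from time zero of the time-dependent field $Y_s=X_0+\sum_j\upsilon_j(s)X_j$. Define the vertical vectors

$$
b_j(s)=(d\Phi_s)^{-1}\,[X_j,Y_s](\Phi_s(0))\in\mathbb R^k,\qquad j\ge1.
$$

Let $S_\varepsilon(\upsilon)$ be their span over $0<s<\varepsilon$. The condition $S_\varepsilon(\upsilon)=\mathbb R^k$ is open in $\upsilon$. It is also dense, as is now shown.

In a given open set of controls, choose $\upsilon$ to maximise $\dim S_\varepsilon$, and suppose that this dimension is less than $k$. The span is attained on some interval $(0,s_1)$ with $s_1<\varepsilon$. By maximality, it is the same for every control in the open set that agrees with $\upsilon$ for $s\le s_1$. Call these controls admissible.

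Let $\lambda_0\ne0$ be a covector at the origin that annihilates $\Delta$ and $S_\varepsilon(\upsilon)$. For an admissible control, put $\lambda(s)=\lambda_0\circ(d\Phi_s)^{-1}$. For every vector field $N$,

$$
\frac{d}{ds}\langle\lambda,N\rangle=\langle\lambda,[Y_s,N]\rangle=\langle\lambda,[X_0,N]\rangle+\sum_j\upsilon_j\langle\lambda,[X_j,N]\rangle. \tag{17}
$$

Since $\lambda_0$ annihilates the $b_j(s)$ and $[Y_s,X_0]=-\sum_j\upsilon_j[Y_s,X_j]$, it follows that $\lambda(s)$ annihilates $X_0,\dots,X_{m-1}$ for $0\le s<\varepsilon$.

Suppose that $\langle\lambda,N\rangle=0$ on $(s_1,\varepsilon)$ for all admissible controls. Then the right-hand side of (17) vanishes there. Differentiate it with respect to the control, at any admissible control, in a direction $\eta$ supported in $(s_1,\varepsilon)$. The variations of the trajectory and of $\lambda$ are $O(\|\eta\|_{L^1})$, so

$$
\sum_j\eta_j(s)\langle\lambda,[X_j,N]\rangle=O(\|\eta\|_{L^1}).
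$$

Taking narrow bumps for $\eta$ gives $\langle\lambda,[X_j,N]\rangle=0$ for $j\ge1$, and then (17) gives this for $j=0$. By induction, $\lambda$ annihilates all iterated brackets, contrary to Assumption 1. This proves density.

By Baire's theorem, there is a $\upsilon$ with $S_\varepsilon(\upsilon)=\mathbb R^k$ for all $\varepsilon$. Fix it. For smooth $e(s)\in\mathbb R^{m-1}$, the condition that the vectors $\sum_je_j(s)b_j(s)$ with $0<s<\varepsilon$ span $\mathbb R^k$ is open. It is dense because, at suitable $k$ distinct times, their determinant is a non-zero polynomial in the values of $e$. Baire's theorem gives an $e$ with $e_1(0)\ne0$ that works for all $\varepsilon$.

Put $E_s=\sum_je_j(s)X_j$, and define new coordinates by

$$
(s,w,y,z)\mapsto\exp\Big(\sum_{j=1}^{m-2}y_jX_{j+1}\Big)\circ\exp(wE_s)\circ\Phi_s(0,0,z),
$$

where $\exp$ denotes the time-one flow. The differential at the origin is invertible. Rays in $y$ are horizontal, which is property 1.

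On $\{y=0\}$, the fields $\partial_{y_j}$ and $\partial_w$ are horizontal, and the new $z$-directions are vertical. There is thus a unique horizontal field $X=\partial_s+a^\top\nabla_z$ there. At $w=0$, the field $\partial_s=Y_s$ is already horizontal, so $a=wB$ with $B$ smooth. This is property 2.

Modulo $\Delta$, the bracket of two horizontal fields depends only on their values at the point. At $w=0$, the vertical vectors $B^\top\nabla_z=[\partial_w,X]$ and $[E_s,Y_s]$ are therefore equal. Hence $B(s,0,0)=\sum_je_j(s)b_j(s)$, which gives property 3. ∎

*Proof of Lemma 5.* This is an invariant cone argument. It uses the inertia theorem [21]: if a real matrix $J$ has no eigenvalue on the imaginary axis, then $J^\top S+SJ>0$ for some symmetric $S$, and every such $S$ has as many positive eigenvalues as $J$ has eigenvalues in the open right half-plane.

Let $J(x)$ be the Jacobian of the vector field. Apply the theorem to $J-\alpha I$ on $E$, and use a partition of unity. This gives a smooth symmetric $S(x)$ near $E$ that has a positive eigenvalue and satisfies

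$$
J^\top S+SJ\ge2\alpha S+2I.
$$

For two solutions $x$ and $x'$, put $d=x'-x$ and $L=d^\top S(x)d$. The vector field vanishes on $E$, so $\dot S$ is small near $E$. Hence there is a $\delta>0$ such that

$$
\dot L\ge2\alpha L+|d|^2 \tag{18}
$$

whenever $\operatorname{dist}(x,E)\le\delta$ and $|d|\le\delta$. Also, $\dot L$ is linear in $(\dot x,\dot x')$. There is therefore a $\delta'\in(0,\delta)$ such that $|\dot L|<\delta^2$ whenever $|d|=\delta$ and both points are within $\delta'$ of $E$.

Let $\Sigma$ be the closed set of states whose forward solutions remain at distance at most $\delta'$ from $E$. Suppose that $x,x'\in\Sigma$, with $|d|<\delta$ and $L>0$. By (18), $L$ grows exponentially until $|d|=\delta$. At that time $\dot L\ge\delta^2$, which is a contradiction.

Each point of $\Sigma$ is thus the vertex of an open cone that misses $\Sigma$ near that point. By Lebesgue's density theorem, $\Sigma$ is null. Every solution that tends to $E$ lies in $\Sigma$ at some integer time, and the result follows. ∎

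*Proof of Lemma 6.* By (4), the kinetic energy is bounded. A solution thus has finite length on bounded time intervals, and Assumption 2 excludes escape in finite time.

Suppose that $\mathcal H_d\ge1$ for all time. Then $\mathcal T\ge\mathcal H_d-1\ge0$, and

$$
\dot{\mathcal H}_d\le-2\delta\mathcal T\le-2\delta(\mathcal H_d-1).
$$

In particular $\mathcal H_d\to1$, so eventually $\delta$ may be taken to be the constant associated with $\{\mathcal T\le2\}$. Both $\mathcal H_d-1$ and $\int_t^\infty\mathcal T$ are $O(e^{-2\delta t})$. By the Schwarz inequality on unit intervals, the length remaining after time $t$ is $O(e^{-\delta t})$. Hence $q$ converges at this rate to a point $a$. Since $\mathcal T$ is integrable, $a\in Z$. Flatness of $V$ at $a$ then gives $\mathcal T=(\mathcal H_d-1)+(1-V)=O(e^{-2\delta t})$.

The Lyapunov–Perron method now applies. In a chart about a point $a_0\in Z$, write the second equation of (3) as $\dot v=\mathcal F(q,v)$. By (P2), $\mathcal F(a,0)=0$ for $a\in Z$, and $\partial_q\mathcal F(a_0,0)=0$. The matrix $\Lambda=-\partial_v\mathcal F(a_0,0)=M^{-1}D_d$ has real eigenvalues not less than $\delta$. With $x=q-a$ and $b=v(0)$, a solution as above that stays in the chart satisfies

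$$
\begin{aligned}
x(t)&=-\int_t^\infty Q(a+x)v\,d\tau,\\
v(t)&=e^{-\Lambda t}b+\int_0^te^{-\Lambda(t-\tau)}\big[\mathcal F(a+x,v)-\mathcal F(a,0)+\Lambda v\big]\,d\tau.
\end{aligned}
$$

Consider these equations for all $(a,b)$ near $(a_0,0)$, in the space of continuous functions with norm $\sup_{t\ge0}e^{\delta t/2}|(x,v)(t)|$. The right-hand side is $C^1$ near $(a,b,x,v)=(a_0,0,0,0)$. Its derivative there with respect to $(x,v)$ is

$$
(x,v)\mapsto\Big(-\int_t^\infty Q(a_0)v\,d\tau,\ 0\Big),
$$

which is nilpotent. By the implicit function theorem there is a unique small solution, and $x(0)=\sigma(a,b)$ for a $C^1$ function $\sigma$.

A solution that converges at rate $\delta$ to a point $a\in Z$ near $a_0$ becomes small in this norm after a large integer time shift. At that time, it lies in the image of a subset of $Z\times\mathbb R^m$ under the $C^1$ map $(a,b)\mapsto(a+\sigma(a,b),b)$. This image is null because $Z$ is null. Countably many such neighbourhoods cover $Z$, which completes the proof. ∎

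## References

[1] M. Takegaki and S. Arimoto. A new feedback method for dynamic control of manipulators. *J. Dyn. Syst. Meas. Control*, 103:119–125, 1981.

[2] D. E. Koditschek. The application of total energy as a Lyapunov function for mechanical control systems. *Contemp. Math.*, 97:131–157, 1989.

[3] D. E. Koditschek and E. Rimon. Robot navigation functions on manifolds with boundary. *Adv. Appl. Math.*, 11:412–442, 1990.

[4] R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, pages 181–191. Birkhäuser, 1983.

[5] B. M. Maschke and A. J. van der Schaft. A Hamiltonian approach to stabilization of nonholonomic mechanical systems. In *Proc. IEEE Conf. Decision and Control*, pages 2950–2954, 1994.

[6] A. Donaire, J. G. Romero, T. Perez and R. Ortega. Smooth stabilisation of nonholonomic robots subject to disturbances. In *Proc. IEEE Int. Conf. Robotics and Automation*, 2015.

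[7] R. Seshan, R. N. Banavar, D. H. S. Maithripala and A. D. Mahindrakar. Geometric PID controller for stabilization of nonholonomic mechanical systems on Lie groups. arXiv:2111.07061.

[8] G. A. D. Lopes and D. E. Koditschek. Navigation functions for dynamical, nonholonomically constrained mechanical systems. In *Advances in Robot Control*. Springer, 2006.

[9] V. Grushkovskaya and A. Zuyev. Motion planning and stabilization of nonholonomic systems using gradient flow approximations. arXiv:2301.07205.

[10] K. Fujimoto, S. Sakai and T. Sugie. Passivity based control of a class of Hamiltonian systems with nonholonomic constraints. *Automatica*, 48:3054–3063, 2012.

[11] J. Ferguson, A. Donaire, C. Renton and R. H. Middleton. A port-Hamiltonian approach to the control of nonholonomic systems. arXiv:1801.06954.

[12] A. Astolfi. Discontinuous control of nonholonomic systems. *Systems Control Lett.*, 27:37–45, 1996.

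[13] L. Rifford. The stabilization problem: AGAS and SRS feedbacks. In *Optimal Control, Stabilization and Nonsmooth Analysis*. Springer, 2004.

[14] L. Rifford and E. Trélat. On the stabilization problem for nonholonomic distributions. *J. Eur. Math. Soc.*, 11:223–255, 2009.

[15] B. Yi, R. Ortega and W. Zhang. Smooth, time-invariant regulation of nonholonomic systems via energy pumping-and-damping. arXiv:1812.11538.

[16] A. J. van der Schaft and B. M. Maschke. On the Hamiltonian formulation of nonholonomic mechanical systems. *Rep. Math. Phys.*, 34:225–233, 1994.

[17] A. Cazzolli, F. Dal Corso and D. Bigoni. Non-holonomic constraints inducing flutter instability in structures under conservative loadings. arXiv:2005.12144.

[18] E. D. Sontag. Universal nonsingular controls. *Systems Control Lett.*, 19:221–224, 1992.

[19] J.-M. Coron. Linearized control systems and applications to smooth stabilization. *SIAM J. Control Optim.*, 32:358–386, 1994.

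[20] R. Montgomery. *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. American Mathematical Society, 2002.

[21] A. Ostrowski and H. Schneider. Some theorems on the inertia of general matrices. *J. Math. Anal. Appl.*, 4:72–84, 1962.
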